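# Approximating TSP on Metrics with Subexponential Growth Along the Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The traveling salesman problem (TSP) is APX-hard on general metrics, but it has approximation schemes when all balls grow slowly. Chan and Gupta showed that slow growth on average, imposed on every net of the metric, gives a scheme with subexponential running time. We show that a different average, which involves only the minimum spanning tree, gives polynomial time.

Pick a tree edge $e$ with probability proportional to its length $|e|$. Count the tree edges of length between $|e|$ and $2|e|$ within distance $t|e|$ of it, and let $g(t)$ be the expected logarithm of this count. We give a deterministic efficient polynomial-time approximation scheme for every family of metrics on which $g(t)=o(t)$ uniformly. For polynomial growth, that is, $g(t)=O(\log t)$, the time is a fixed polynomial times a factor doubly exponential in $\mathrm{poly}(1/\varepsilon)$. The threshold is exact: for every $c>0$, TSP is APX-hard on metrics with $g(t)\le\ln(2t+3)+ct$. The condition holds for doubling metrics, and also for some metrics that contain cliques of size $n/\log n$ or have no light spanner. Along the way we show that every metric has a $(1+\varepsilon)$-spanner in which the longest edges at the vertices sum to $O(\varepsilon^{-2}\log\frac1\varepsilon)$ times the weight of the tree.

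**Key words.** traveling salesman problem, approximation schemes, global notion of dimension, metric spanners, matching

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction

This paper defines the growth of a metric through its minimum spanning tree (MST), and determines exactly which rates of growth allow an approximation scheme for the traveling salesman problem. Throughout, $M=(V,d)$ is a metric on $n\ge2$ points with rational distances, and $\mathsf{OPT}$ is the length of its shortest tour. We write $\mathrm{poly}$ for a fixed polynomial in the input size. An *efficient polynomial-time approximation scheme* (EPTAS) finds a tour of length at most $(1+\varepsilon)\mathsf{OPT}$ in time $C(\varepsilon)\cdot\mathrm{poly}$.

TSP is APX-hard even when the only distances are 1 and 2 [PY93]. It has polynomial-time schemes in Euclidean space of fixed dimension [Aro98, Mit99] and, more generally, when the doubling dimension $\dim_D$ is bounded [BGK16, Got15]. The doubling condition constrains every ball at every scale, so one small dense region is enough to violate it.

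For this reason Chan and Gupta [CG12] introduced the *correlation dimension* $\dim_C$, which bounds the growth of the average ball. For bounded $\dim_C$ they gave a scheme running in time $\exp(2^{O(\sqrt{\log n\log\log n})})$. A plain average over the points is useless, because a very short path with many points can hide any instance. They therefore required the bound on every net of the metric, and showed that the resulting parameter is hard to approximate. They asked whether a weaker or different requirement leads to an interesting definition, and which other notions of dimension algorithms can exploit.

We answer by changing the distribution over which the average is taken. We sample by *length* along the MST, and examine the metric only at the scale of the sampled edge. A short path then carries little weight, and nets are not needed. At scales where the tree has few edges, nothing at all is required of the metric.

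### 1.1. Our results and techniques

Let $T$ be the MST of $M$, with ties broken by a fixed rule. Write $|e|$ for the length of an edge, $w(\cdot)$ for total length, and $d(e,e')$ for the least distance between an endpoint of $e$ and an endpoint of $e'$. For integers $t\ge2$ put

$$n(e,t)=\bigl|\{e'\in T:\ |e|\le|e'|\le2|e|,\ \ d(e,e')\le t|e|\}\bigr|,\qquad g(t)=\sum_{e\in T}\frac{|e|}{w(T)}\ln n(e,t).\tag{1.1}$$

We call $g$ the *growth profile* of $M$, and $\dim_T(M)=\sup_t g(t)/\ln t$ its *MST dimension*.

**THEOREM 1.1** (MST dimension generalizes doubling). *Every metric satisfies $\dim_T(M)\le5\dim_D(M)$.*

Our main result needs much less than bounded dimension. It suffices that growth be slower than a small exponential at a single radius.

**THEOREM 1.2** (approximation scheme for TSP). *For every $0<\varepsilon<1$ there are a number $\delta=2^{-O(\varepsilon^{-8})}$ and a deterministic algorithm that returns a tour of length at most $(1+\varepsilon)\mathsf{OPT}$ on every metric. If $g(t)\le\delta t$ for some $t\ge1/\delta$, its running time is*
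$$\exp\exp\bigl(O(\varepsilon^{-8}+g(t)/\varepsilon)\bigr)\cdot\mathrm{poly}.$$
*In particular, if $\dim_T(M)\le k$ with $k\ge1$, the time is $\exp\exp(O(\varepsilon^{-9}k\ln 2k))\cdot\mathrm{poly}$.*

The hypothesis cannot be weakened to any exponential rate. In the next statement, $\ln(2t+3)$ is the limiting profile of a long path.

**THEOREM 1.3** (the exact threshold). *Let $\varphi(t)\ge2\ln(2t+3)$, and consider the metrics with $g(t)\le\varphi(t)$ for all $t$. If $\inf_t\varphi(t)/t=0$, then TSP on these metrics has a deterministic EPTAS. Otherwise it is NP-hard to approximate within some constant factor larger than 1.*

Theorem 1.2 follows from a statement that does not mention growth. Two edges are in the same *class* if their lengths lie in a common interval $(2^{i-1},2^i]$ with $i\in\mathbb Z$. They are *$a$-close* if they are in the same class and $d(e,e')\le a\min(|e|,|e'|)$. The *$a$-clusters* of a set of edges are its connected components under this relation.

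**THEOREM 1.4** (small clusters suffice). *For every $0<\varepsilon<1$ there is $a=2^{O(\varepsilon^{-8})}$ with the following property. Suppose we are given a metric, any spanning tree $T$, and a set $X\subseteq T$ such that every $a$-cluster of $T\setminus X$ has at most $K$ edges, where $K\ge1$. Then a tour of length at most $\mathsf{OPT}+\varepsilon w(T)+2w(X)$ can be found deterministically in time $(aK)^{O(aK)}\cdot\mathrm{poly}$.*

The usual route to an EPTAS starts from a spanner of weight $O(\mathsf{OPT})$ [RS98, Kle08]. Metrics of bounded MST dimension need not have one (section 2.3). We use a weaker kind of lightness, which turns out to be available in every metric. For a weighted graph $G$, let $h(v)$ be the length of the longest edge at $v$, and call $W(G)=\sum_vh(v)$ the *total range* of $G$.

**THEOREM 1.5** (spanners of small total range). *Given any metric, any spanning tree $T$ and $0<\varepsilon\le\frac12$, one can construct in polynomial time a $(1+\varepsilon)$-spanner $G\supseteq T$ with $W(G)=O(\varepsilon^{-2}\log\frac1\varepsilon)\,w(T)$.*

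A tour must be connected and must have even degrees. The first requirement is the hard one, but at a given scale it arises only where the tree has edges of that scale. The second acts over all distances, but matching handles it exactly. Our algorithm separates the two.

We show that at most scales, every graph consists of thin tubes outside a set of junctions whose cost is small compared with $W(G)$. Contracting a cheap set of connections then cuts the graph into nested *pieces*, each attached to the rest at no more than two vertices. A tour crosses such a piece an even or an odd number of times, so the piece behaves like a single edge with two costs. Inside a piece we enumerate the few choices that affect connectivity, and solve the remaining parity problem by matching. The graphs on which we solve it may be large and arbitrary, and we never bound their treewidth.

### 1.2. Related work

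For doubling metrics, Talwar [Tal04] gave a quasi-polynomial scheme, and Bartal, Gottlieb and Krauthgamer [BGK16] gave a polynomial one. Light spanners [Got15, BLW19] make it efficient. These algorithms depend on $\varepsilon$ much better than ours does, and our gain is in the hypothesis. Sidiropoulos and Sridhar [SS17] study fractal dimension for subsets of Euclidean space. The closest earlier work under an averaged hypothesis is [CG12], which also has the idea of paying a constant factor on dense regions and charging it to the whole tour.

Schemes are also known for planar and minor-free graphs [Kle08, DHK11, BLW17], for low highway dimension [FF25], for hyperbolic space [KOSW26], and for intersection graphs of similarly sized fat objects in the plane [KM26]. We do not subsume these results. For example, a star has $g(t)=\ln(n-1)$.

Several of our tools are classical. Parity correction by matching is due to Edmonds and Johnson [EJ73] and underlies Christofides' algorithm [Chr76]. Guessing a few connecting edges and then matching is the standard approach to the rural postman problem with few components [Fre79]. We also use ball growing [Awe85] and shifting [Bak94], and the hypothesis of Theorem 1.4 is a weighted form of hyperfiniteness [Ele07]. The principle that a set of finite length looks like a line at most places and scales comes from Jones [Jon90]. The potential in section 4 is in the spirit of the analyses of light spanners in [CW18, BLW19, LS23]. Total range is the objective of range assignment problems [KKKP00].

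## 2. MST dimension: Properties and motivation

We write $\mathbf B(x,r)$ for the closed ball. An *$r$-net* is a set of points at pairwise distances greater than $r$ such that every point is within $r$ of the set. The doubling dimension is the least $k$ such that every ball is covered by $2^k$ balls of half the radius. The numbers $n(e,t)$ can be read off the distance matrix, so the profile is easy to evaluate.

### 2.1. MST dimension generalizes doubling

Root $T$, and let $v_e$ be the lower endpoint of $e$. For $e\ne e'$, the tree path from $v_e$ to $v_{e'}$ contains $e$ or $e'$. No edge on this path is longer than $d(v_e,v_{e'})$, and hence

$$d(v_e,v_{e'})\ge\min(|e|,|e'|).\tag{2.1}$$

*Proof of Theorem* 1.1. The lower endpoints of the edges counted by $n(e,t)$ lie in $\mathbf B(v_e,(t+3)|e|)$ and are at least $|e|$ apart. This ball is covered by $(4t+12)^{\dim_D}$ balls of radius less than $|e|/2$. Since $4t+12\le t^5$, we get $n(e,t)\le t^{5\dim_D}$. ∎

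### 2.2. Comparison with correlation dimension

A set $N\subseteq V$ has *weak correlation dimension* at most $k$ if
$$\sum_{x\in N}|\mathbf B(x,2r)\cap N|\le2^k\sum_{x\in N}|\mathbf B(x,r)\cap N|\qquad\text{for all }r>0.$$
We have $\dim_C(M)\le k$ if this holds for every net $N$ [CG12].

**PROPOSITION 2.1.** (a) *If $M$ is the metric of an unweighted graph and $V$ has weak correlation dimension at most $k$, then $\dim_T(M)\le4k$.*

(b) *If $\dim_C(M)\le k$, then $g(t)\le5k\ln t+\ln\ln n+O(1)$.*

*Proof.* (a) Taking $r=\frac12$ shows that $k\ge1$. We have $n(e,t)\le|\mathbf B(v_e,t+2)|$. Halving the radius until it drops below 1 gives $\sum_x|\mathbf B(x,t+2)|\le(4t)^kn$. So the mean of $n(e,t)$ is at most $2(4t)^k\le t^{4k}$, and Jensen's inequality finishes the proof.

(b) Consider a nonempty class, with lengths in $(r,2r]$. By (2.1), the lower endpoints of all tree edges longer than $r$ extend to an $r$-net $N$, and $|N|\le2w(T)/r$. Halving the radius $2(t+3)r$ until it is at most $r$ shows that the numbers $n(e,t)$ in this class sum to at most $t^{5k}|N|$. So the class contributes at most $4t^{5k}w(T)$ to $\sum_e|e|\,n(e,t)$. Edges shorter than $w(T)/n^2$ contribute at most $w(T)$ in total, and the others lie in $O(\ln n)$ classes. Apply Jensen's inequality. ∎

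Thus closure under nets is unnecessary for unweighted graphs. We do not claim that bounded $\dim_C$ implies bounded $\dim_T$ in general. By (b), however, the algorithm of Theorem 1.2 takes quasi-polynomial time on the metrics of [CG12], for fixed $k$ and $\varepsilon$.

### 2.3. Some examples

The first two examples use the inequality $\min(1,t/m)\ln m\le2\ln t$ for $t,m\ge2$.

*Large dense regions.* Identify one end of a path of $m$ unit edges with a point of an arbitrary $\{1,2\}$-metric on $\lfloor m/\ln m\rfloor$ points. Path edges farther than $t$ from this end have $n(e,t)\le2t+3$. The other tree edges have total length at most $t+1+2m/\ln m$. Hence $\dim_T=O(1)$. In contrast, bounded $\dim_C$ allows cliques of size only $O(\sqrt n)$ [CG12].

*No light spanner.* Take $m$ paths (legs) of $m$ unit edges from a common center, and join every two tips by an edge of length $m$. The MST consists of the legs. For $t<m$, all but a $(t+1)/m$ fraction of its edges have $n(e,t)\le2t+3$. Hence $\dim_T=O(1)$. The tips and the center form an equilateral net, so $\dim_C$ and $\dim_D$ are $\Omega(\log n)$.

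In a spanner of this metric, a path of length at most $1.5m$ between two tips avoids the center and the other legs. It therefore contains an edge between the two legs. This edge has length at least $m$, since a shorter distance would be realized through the center. So every $1.5$-spanner has weight at least $m\binom m2=\Omega(\sqrt n)\,w(T)$.

*Arbitrary long-range links.* Start with a metric of doubling dimension $k$ whose longest MST edge has length $b$. Add any set of links, each longer than $tb$, and take the shortest-path metric. Distances up to $tb$ do not change, so neither does $T$, and still $g(t)\le5k\ln t$. Theorem 1.2 gives polynomial time when $t$ is a suitable constant depending on $k$ and $\varepsilon$, whatever the links are.

### 2.4. Slow growth gives small clusters

Fix $0<\varepsilon<1$ and $a\ge1$. Let $K_t$ be the least positive integer such that the edges with $n(e,t)>K_t$ have total length at most $\varepsilon w(T)$. It is nondecreasing in $t$, and Markov's inequality gives $K_t\le\exp(g(t)/\varepsilon)$.

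**LEMMA 2.2.** *If $(1+\varepsilon)^{\lfloor t/4a\rfloor}>K_t$, then in polynomial time we can find $X\subseteq T$ with $w(X)\le3\varepsilon w(T)$ such that every $a$-cluster of $T\setminus X$ has at most $K_t$ edges.*

*Proof.* Move the edges with $n(e,t)>K_t$ to $X$. While edges remain, take a shortest remaining edge $e$. Let $B_s$ be the set of remaining edges reachable from $e$ in at most $s$ steps between $a$-close remaining edges.

All edges of $B_s$ have length in $[|e|,2|e|]$ and lie within $s(2a+2)|e|\le4as|e|$ of $e$. So $|B_{\lfloor t/4a\rfloor}|\le K_t$, and some $s<\lfloor t/4a\rfloor$ has $|B_{s+1}|\le(1+\varepsilon)|B_s|$. Add $B_{s+1}\setminus B_s$ to $X$ and remove $B_{s+1}$. This adds at most $2\varepsilon w(B_s)$ to $w(X)$. The sets $B_s$ chosen in this way are the clusters of $T\setminus X$. ∎

## 3. Hardness at every exponential rate

We use the theorem of Karpinski and Schmied [KS15] that TSP on the metrics of unweighted cubic graphs is NP-hard to approximate within some constant $1+\varepsilon_0>1$.

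**THEOREM 3.1.** *For every $c>0$, TSP is NP-hard to approximate within some constant factor larger than 1 on metrics with $g(t)\le\ln(2t+3)+ct$ for all $t$.*

*Proof.* Let $H$ be a connected cubic graph on $m$ vertices, and let $b=\lceil8/c\rceil$. Attach a path of $bm$ edges to one vertex of $H$. We may assume that $m$ is large enough that $\ln((b+1)m)\le cm$. This gives the bound on $g(t)$ for $t>m$.

Let $t\le m$. Degrees are at most 4, so $\ln n(e,t)\le(t+3)\ln4\le4t$ for every $e$. All but $m+t\le2m$ tree edges have $n(e,t)\le2t+3$. Hence $g(t)\le\ln(2t+3)+8t/b$.

Every tour traverses each path edge at least twice, and the optimum is $\mathsf{OPT}(H)+2bm\le(2b+1)\mathsf{OPT}(H)$. A $(1+\varepsilon_0/(2b+1))$-approximation would therefore give a $(1+\varepsilon_0)$-approximation for $H$. ∎

## 4. Spanners of small total range

We now prove Theorem 1.5. A *$(1+\varepsilon)$-spanner* is a graph $G$ on $V$, with edge lengths given by $d$, whose shortest-path metric satisfies $d_G\le(1+\varepsilon)d$.

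**Construction.** Let $\gamma$ be the power of two in $(\varepsilon/32,\varepsilon/16]$. Start from $T$. Process in increasing order the powers of two $r$ between the least distance and twice the diameter. Let $G_r$ consist of $T$ and the edges added at scales below $r$, and let $N_r$ be a $\gamma r$-net. At scale $r$, add every pair $y,z\in N_r$ with

$$d(y,z)\le2r\quad\text{and}\quad d_{G_r}(y,z)>d(y,z)+2\gamma r.\tag{4.1}$$

Let $A_r$ be the set of endpoints of these pairs, and let $G$ be the final graph.

**LEMMA 4.1** (stretch). *$d_G\le(1+16\gamma)d$.*

*Proof.* We use induction on $d(u,v)$. Let $r/2<d(u,v)\le r$, and let $y,z\in N_r$ be within $\gamma r$ of $u,v$ respectively. Then $d(y,z)\le2r$, so $d_G(y,z)\le d(y,z)+2\gamma r\le d(u,v)+4\gamma r$. By induction, $d_G(u,y)$ and $d_G(z,v)$ are at most $2\gamma r$. The sum is at most $d(u,v)+8\gamma r$. ∎

To bound the range, regard each edge of $G_r$ as a continuous segment. An *$r$-cover* is a finite tree of segments, possibly a single point, together with a 1-Lipschitz map into $G_r$ whose image is within $G_r$-distance $2r$ of every vertex. For every power of two $r$, let $\Phi(r)$ be the infimum of the total lengths of $r$-covers. Then $\Phi$ is nonincreasing and $0\le\Phi\le w(T)$.

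**LEMMA 4.2** (potential drop). *$\gamma^2r|A_r|=O\bigl(\Phi(\gamma r/16)-\Phi(2r)\bigr)$.*

*Proof.* Assume $A_r\ne\emptyset$. We turn an arbitrary $(\gamma r/16)$-cover into a $2r$-cover that is shorter by $\Omega(\gamma^2r|A_r|)$.

*Pruning.* Root the cover. Keep the root and the points that have a descendant at distance at least $\gamma r/8$, and call the result $\tau$. For each $y\in A_r$ choose a point $y'\in\tau$ whose image is within $G_r$-distance $\gamma r/4$ of $y$. The points $y'$ are more than $\gamma r/2$ apart in $\tau$. In particular, $\tau$ has $k\ge1$ leaves other than the root. Pruning removed length at least $\gamma r/8$ below each of them.

The root and the branch points divide $\tau$ into at most $2k$ paths. Call $y$ *central* if $y'$ is more than $3r$ from both ends of its path. Only $O(k/\gamma)$ points are not central, so pruning has saved $\Omega(\gamma^2r)$ for each such point.

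*Exchanges.* For central $y$, let $I_y$ be the closed subpath of radius $3r$ around $y'$, and fix a partner $z(y)$ satisfying (4.1). Draw an arc from $y$ to another central point $x$ if $I_x$ meets $I_y$ or contains $z(y)'$. Out-degrees are $O(1/\gamma)$. So there is a set containing an $\Omega(\gamma)$ fraction of the central points with no arcs inside it.

Process the points $y$ of this set one at a time, writing $z=z(y)$. The current tree path from $y'$ to $z'$ starts along $I_y$. Delete the interior of its part in $I_y$. Join $y'$ to $z'$ by a new segment of length $d(y,z)+\gamma r/2$, mapped through the edge $yz$ of $G_{2r}$. Since there are no arcs, earlier exchanges have not removed $z'$, have not changed $I_y$, and have attached nothing to $I_y$. The result is therefore again a tree.

The deleted part either has length $3r$ or is the whole path from $y'$ to $z'$ in $\tau$. By (4.1), its length is at least $d(y,z)+\frac32\gamma r$ in both cases. So each exchange saves $\gamma r$, which amounts to $\Omega(\gamma^2r)$ per central point. Every deleted point was within $3r$ of a point $y'$ that is kept, so the final tree is a $2r$-cover. ∎

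*Proof of Theorem* 1.5. We have $W(G)\le2w(T)+\sum_r2r|A_r|$. The differences in Lemma 4.2 telescope along $\log_2(32/\gamma)$ progressions of scales, each contributing at most $w(T)$. Lemma 4.1 gives the stretch. ∎

## 5. A decomposition into pieces with two neighbors

In this section and in sections 6.1 and 6.2, $G$ is a connected graph on $V$ with positive edge lengths, $d$ is its shortest-path metric, and $W=W(G)$. We are given a spanning tree $T$ of $G$ and a set $X\subseteq T$. The edges of $T\setminus X$ are *active*. Let $1/\varepsilon\ge11$ be an integer, and set

$$p=\varepsilon^{-2},\qquad\Lambda=2^p,\qquad\eta=\varepsilon/\Lambda,\qquad q=p/\eta,\qquad a=6q\Lambda.$$

We assume that every $a$-cluster of active edges has at most $K$ edges, and put $K^*=qK$. Our goal is the following.

**THEOREM 5.1.** *Under these assumptions, a closed walk through all vertices of length at most $\mathsf{OPT}(G)+2w(X)+O(\varepsilon W)$ can be found in time $(aK)^{O(aK)}\cdot\mathrm{poly}$.*

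### 5.1. Skeletons and tubes

Fix a vertex $o$ and let $P_0=\{o\}$. While some vertex is uncovered, take a vertex farthest from $P_0\cup\dots\cup P_{i-1}$, and let $P_i$ be a shortest path from it to this set. The first vertex of $P_i$ is its *tip* and the last is its *foot*. The lengths $\ell_1,\ell_2,\dots$ of these paths are nonincreasing. The paths form a spanning tree, so $\sum_i\ell_i\le W$. For $x\in P_i$ with $i\ge1$,

$$d(x,P_0\cup\dots\cup P_{i-1})=d(x,\text{foot of }P_i).\tag{5.1}$$

The *skeleton* $\tau(\rho)$ consists of $P_0$ and the paths with $\ell_i>\rho$. For each vertex $v$ fix a nearest skeleton vertex $\pi_\rho(v)$. It is within $\rho$ of $v$.

The *junction set* $J(\rho)$ consists of $o$, the tips and feet of the skeleton paths, and the vertices with $h(v)>\rho$. Summing geometric series over the powers of two gives

$$\sum_{\rho=2^i}\rho\,(|J(\rho)|-1)\le4\sum_i\ell_i+2\sum_vh(v)\le6W.\tag{5.2}$$

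In the next two lemmas, $Z$ is any superset of $J(\rho)$, $f(v)=d(v,Z)$, and $\pi=\pi_\rho$. Every edge with an endpoint outside $Z$ has length at most $\rho$.

**LEMMA 5.2** (the skeleton near $Z$). *For $r>0$, the skeleton vertices with $f\le r$ are covered by at most $2|Z|$ paths, each of length at most $2r$ and within distance $r$ of $Z$.*

*Proof.* For each $z\in Z$, take the earliest skeleton path meeting $\mathbf B(z,r)$, if there is one. It is a shortest path, so its vertices in this ball lie on a subpath of length at most $2r$. By (5.1), a vertex of the ball on a later path is within $2r$ of the foot of that path. It remains to add, for each skeleton path, its part within $2r$ of its foot. There are at most $|Z|$ such parts, since the tips are distinct. ∎

**LEMMA 5.3** (tubes). *Let $s\ge11\rho$ and $A=\{v:f(v)\le s\}$. Call the components of $A$ under edges of length at most $\rho$ the* cores. *Let $C$ be a component of $G-A$. Then $\pi(C)$ lies in a $Z$-free subpath of one skeleton path, and the neighbors of $C$ lie in at most two cores.*

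*Proof.* Take $u_0\in C$. Since $f(\pi(u_0))>10\rho$, the vertex $\pi(u_0)$ is interior to a skeleton path $P$. Let $R$ be the maximal subpath of $P$ around it on which $f>7\rho$. Both ends of $P$ are in $Z$, so $R$ is flanked on $P$ by two vertices $x_1,x_2$, and $6\rho<f(x_i)\le7\rho$. On $\mathbf B(x_i,4\rho)$ we have $0<f\le11\rho$, so this ball lies in one core.

We claim that if $uv$ is an edge with $\pi(u)\in R$ and $\pi(v)\notin R$, then $u$ lies in one of these two balls. Indeed $f(u)>6\rho$, so the edge has length at most $\rho$. Hence $d(\pi(u),\pi(v))\le3\rho$, and $f>4\rho$ at both projections. If they lay on different skeleton paths, then by (5.1) the one on the later path would be within $3\rho$ of a foot, which is impossible. So both lie on $P$. The subpath between them has length at most $3\rho$ and contains $x_1$ or $x_2$. This proves the claim.

The two balls are disjoint from $C$. By the claim, $\pi$ maps $C$ and all its neighbors into $R$. From a neighbor $v$ of $C$, follow a shortest path to $Z$. It stays in the core of $v$ and ends at a vertex $z$ with $f(\pi(z))\le\rho$, so that $\pi(z)\notin R$. By the claim, this path meets one of the two balls. ∎

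### 5.2. The partitioning algorithm

By (5.2), some residue class of exponents modulo $p$ contributes at most $6\varepsilon^2W$ to that sum. Choose a power of two $\rho_0$ from this residue class, and put
$$\rho_j=\Lambda^j\rho_0,\qquad S_j=\rho_j/\varepsilon,\qquad\text{so that }\rho_{j-1}=\eta S_j.$$
We take $\rho_0$ smaller than every edge length and small enough that $S_1\le\varepsilon W$. Let $L$ be the largest index with $S_L\le\varepsilon W$. With the largest admissible $\rho_0$, the number $L$ is polynomial in the input size. We have

$$\sum_{j=1}^LS_j|J(\rho_j)|\le8\varepsilon W\qquad\text{and}\qquad\rho_L>\varepsilon\eta W.\tag{5.3}$$

For $1\le j\le L$, the *level-$j$ terminals* are the endpoints of the active edges with length in $(\rho_{j-1},\rho_j]$. These edges fall into $p$ classes. Define

$$V_j=\{v:\rho_{j-1}<h(v)\le\rho_j\},\qquad W_j=\sum_{v\in V_j}h(v)+\sum_{i:\ \rho_{j-1}/4<\ell_i\le\rho_j}\ell_i.$$

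Then $\sum_jW_j\le3W$ and $\eta|V_j|\le W_j/S_j$.

Put $Y_{L+1}=\{o\}$, and run Algorithm 1 for $j=L,L-1,\dots,1$. Deletions at one level have no effect on the graph used at other levels.

---

**Algorithm 1.** Level $j$, with $\rho=\rho_j$, $\sigma=\rho_{j-1}$, $S=S_j$ and $\pi=\pi_\rho$.

1. *Marks.* Scan the vertices $x$ of each skeleton path in order, omitting the foot, and accumulate $|\pi^{-1}(x)\cap V_j|$. Whenever the sum exceeds $1/(\varepsilon\eta)$, mark $x$ and reset the sum. Let $Z_j$ consist of $J(\rho)$, $Y_{j+1}$ and the marked vertices. Let $f=d(\cdot,Z_j)$.

2. *Cells.* Take a $\sigma$-net of *centers*. Assign each vertex to its nearest center, breaking ties by a fixed order. Each resulting *cell* contains a shortest path, of length at most $\sigma$, from each of its vertices to its center.

3. *Zones.* For $s\in[S,2S]$, a cell is *inner* if it has a vertex with $f\le s$. An inner cell is a *boundary cell* if it misses $Z_j$ and has an edge to a cell that is not inner. Choose $s$ to minimize the number of boundary cells. The *zones* are the components of the union of the inner cells under edges of length at most $\rho$. Delete the boundary cells and the cells meeting $Z_j$.

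4. *Separating clusters.* Let $\mathcal C$ be the adjacency graph of the surviving inner cells. For each of the $p$ classes, form breadth-first layers in $\mathcal C$, where layer 0 consists of the cells containing an endpoint of an active edge of that class. For each class, delete the smallest of the layers $1,\dots,q$.

5. *Crowded components.* In each remaining component of $\mathcal C$ with more than $K^*$ vertices of $V_j$, delete the cells that contain level-$j$ terminals.

6. Let $D_j$ be the union of the deleted cells. Let $Y_j$ consist of $Z_j$ and the centers of the deleted cells.

---

Step 3 needs to try at most $n+1$ values of $s$. Every zone is a union of cells and meets $Z_j$, and $Y_j\subseteq D_j$.

**LEMMA 5.4** (components). *Let $C$ be a component of $G-D_j$.*

(a) *Either $C$ and all its neighbors lie in one zone, or $C$ misses all zones and its neighbors lie in at most two zones.*

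(b) *Either $C$ contains no level-$j$ terminal, or $|C\cap V_j|\le K^*$.*

*Proof.* Suppose first that $C$ misses all zones. Then it lies in a component $C'$ of $G-A$, where $A=\{f\le s\}$. A neighbor $v$ of $C$ lies in an inner cell. Walk from $v$ inside this cell until the first vertex of $A$. That vertex is a neighbor of $C'$ in the zone of $v$. Each core lies in one zone, so Lemma 5.3 gives (a). It also shows that $\pi(C)$ lies in a subpath without marks or feet, so $|C\cap V_j|\le1/(\varepsilon\eta)\le K^*$.

Now suppose that $C$ meets a zone. By step 3, $C$ and its neighbors lie in inner cells, and all edges at $C$ have length at most $\rho$. This gives (a). Step 5 gives (b). ∎

The next lemma is the only place where the assumption on clusters is used.

**LEMMA 5.5** (few deleted cells). *$|Y_j|=O(b_j)$, where $b_j=|Z_j|+W_j/S_j$.*

*Proof.* We first count the cells that are inner for some $s\le2S$. Move each of their centers to a nearest vertex of $\tau(\sigma/4)$. The resulting vertices are more than $\sigma/2$ apart and have $f\le3S$. By Lemma 5.2, $O(|Z_j|S/\sigma)$ of them lie on $\tau(\rho)$. A path with $\sigma/4<\ell_i\le\rho$ holds $O(\ell_i/\sigma)$ of them. So there are $O(b_jS/\sigma)=O(b_j/\eta)$ such cells.

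*Step 3.* At most $|Z_j|$ cells meet $Z_j$. Consider a cell $c$ that misses $Z_j$, with center $y$, and let $\lambda$ be the largest value of $h$ on $c$. If $c$ is a boundary cell, then $s-\sigma-\lambda<f(y)\le s+\sigma$. This confines $s$ to an interval of length
$$2\sigma+\lambda\le3\sigma+\sum_{v\in c\cap V_j}h(v).$$
Averaged over $s\in[S,2S]$, the number of boundary cells is therefore at most $(3\sigma\cdot O(b_jS/\sigma)+W_j)/S=O(b_j)$.

*Step 4.* This deletes at most a $p/q=\eta$ fraction of the cells of $\mathcal C$, which is $O(b_j)$ cells.

*Step 5.* Consider a component left by step 4, and a class for which it contains a cell of layer 0. All its cells lie in layers below $q$. Assign to each of them an active edge of the class with an endpoint in a nearest cell of layer 0.

Centers of adjacent cells of $\mathcal C$ are within $3\rho$ of each other. So adjacent cells receive edges at distance at most $3\rho(2q-1)+2\sigma\le a\sigma$. These edges are longer than $\sigma$, and hence they are $a$-close. Edges of the class with endpoints in a common cell are also $a$-close. Thus all active edges of the class that touch the component belong to one cluster.

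It follows that the component contains at most $2pK$ level-$j$ terminals. So step 5 deletes at most $2pK|V_j|/K^*=2\eta|V_j|\le2b_j$ cells. ∎

**LEMMA 5.6** (cost). *We have $\sum_{j=1}^LS_j|Z_j|=O(\varepsilon W)$. Moreover, we can construct a subgraph $H$ of $G$ of weight $O(\varepsilon W)$ that connects, for every $j$, any two points of $Y_j$ in the same level-$j$ zone.*

*Proof.* Let $\zeta=\sum_jS_j|Z_j|$. Level $j$ has at most $\varepsilon\eta|V_j|\le\varepsilon W_j/S_j$ marks. By (5.3) and Lemma 5.5,
$$\zeta\le11\varepsilon W+\Lambda^{-1}\sum_{j=2}^LS_j|Y_j|\le11\varepsilon W+O(\Lambda^{-1})(\zeta+3W).$$
We may assume that $\varepsilon$ is below a suitable absolute constant. Then $\zeta=O(\varepsilon W)$, and $\sum_j\rho_j|Y_j|=\varepsilon\sum_jS_j|Y_j|=O(\varepsilon W)$.

At level $j$, put the following into $H$:

- a shortest path from each $y\in Y_j$ to $\pi(y)$;
- the paths of Lemma 5.2 for $r=3S$, each with a shortest path to $Z_j$;
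- shortest paths realizing a maximal spanning forest of the graph on $Z_j$ that joins pairs at distance at most $21S$.

Their total weight is $O(\rho_j|Y_j|+S_j|Z_j|)$. Each $y\in Y_j$ has $f(\pi(y))\le3S$, so $H$ connects it to a point of $Z_j$ within distance $10S$. Every vertex of a zone has a point of $Z_j$ within $10S$. Along a walk in the zone with steps of length at most $\rho$, consecutive such points are within $21S$ of each other, so $H$ connects them. ∎

### 5.3. Contracting the hubs

For every level $j$ and every zone of that level, identify the points of $Y_j$ in the zone. Let $G'$ be the resulting multigraph, and let $[v]$ be the image of $v$. The common image of the identified points is the *hub* of the zone. Different zones may have the same hub.

Put $Y_0=Z_0=V$, and regard single vertices as the zones of level 0. Let $U_j$ be the image of $Y_j$. Since $Y_j\subseteq Z_{j-1}\subseteq Y_{j-1}$,
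$$V(G')=U_0\supseteq U_1\supseteq\dots\supseteq U_{L+1}=\{[o]\}.$$
For $j\le L$ we have $|U_j|\le|Z_j|$, and every edge longer than $\rho_j$ has both ends in $U_j$. A *$j$-piece* is a component of $G'-U_j$.

**LEMMA 5.7** (pieces). *Let $Q$ be a $j$-piece, where $1\le j\le L+1$. Then $Q$ has one or two neighbors in $G'$. Moreover, at least one of the following holds:*

(i) *$j\le L$, and $Q$ contains the image of no level-$j$ terminal;*

(ii) *at most $K^*$ vertices of $Q$ are incident to edges longer than $\rho_{j-1}$.*

*Proof.* For $j=L+1$, the only neighbor is $[o]$, and (ii) holds because $W/\rho_L\le K^*$ by (5.3).

For $j\le L$, let $\Gamma_j(v)$ be $\{[v]\}$ if $[v]\in U_j$, and otherwise the set of neighbors of the $j$-piece containing $[v]$. This set is never empty. We prove the lemma by induction on $j$, together with the following statement, which is trivial for $j=0$:

$(*)$ If $v$ lies in a level-$j$ zone, then $\Gamma_j(v)$ consists of the hub of that zone.

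*Deleted vertices.* Let $v\in D_j$, and let $y\in Y_j$ be the center of its cell. Since $y\in Z_{j-1}$ and $d(v,y)\le\rho_{j-1}$, both lie in one zone of level $j-1$. (For $j=1$ they are equal.) By induction, $\Gamma_{j-1}(v)=\{[y]\}$. So either $[v]=[y]$, or $[v]$ lies in a $(j-1)$-piece whose only neighbor is $[y]\in U_j$, and which is therefore also a $j$-piece. We conclude:

(1) Statement $(*)$ holds for $v\in D_j$, and a $j$-piece that contains such a $[v]$ misses $U_{j-1}$.

*Lifting paths.* Suppose $y$ and $y'$ were identified at a level $i<j$. Join them by a walk inside their level-$i$ zone. By induction, every vertex $x$ of this walk has $\Gamma_i(x)=\{[y]\}$. Since $U_j\subseteq U_i$, it follows that $\Gamma_j(x)=\Gamma_j(y)$. If $[y]\notin U_j$, it also follows that $[x]$ and $[y]$ lie in the same $j$-piece.

Identifications at levels $j$ and above involve only points of $Y_j$. So a vertex of $G'$ outside $U_j$ is formed by identifications below level $j$. Likewise, every preimage of a vertex of $U_j$ is linked to some point of $Y_j$ by identifications below level $j$. Inserting the walks above into paths of $G'$ gives two facts:

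(2) The preimage of a $j$-piece is connected in $G$.

(3) If $u\in\Gamma_j(v)$, then $G$ has a walk from $v$ to $Y_j$ on which every vertex $x$ has $u\in\Gamma_j(x)$.

*Conclusion.* Let $v$ lie in a component $C$ of $G-D_j$, and let $u\in\Gamma_j(v)$. The walk in (3) ends in $D_j$, and its first vertex $x$ in $D_j$ is a neighbor of $C$. By (1), $u$ is the hub of the zone of $x$. Lemma 5.4(a) now gives both $|\Gamma_j(v)|\le2$ and $(*)$.

If $Q$ misses $U_{j-1}$, then (ii) is trivial. Otherwise, by (1) and (2), its preimage lies in a single component $C$ of $G-D_j$. The vertices of $C$ with $h>\rho_{j-1}$ belong to $V_j$, so Lemma 5.4(b) gives (i) or (ii). ∎

## 6. A $(1+\varepsilon)$-approximation for TSP

### 6.1. Relaxing connectivity

Call an edge of $G'$ *free at level $j$* if it belongs to $X$ or has length at most $\rho_{j-1}$. A *relaxed tour* is a multiset $F$ of edges of $G'$, with all degrees even, that satisfies the following for $j=1,\dots,L+1$:

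$(\mathrm C_j)$ Every vertex can reach $U_j$ along edges that are in $F$ or free at level $j$.

The image of an optimal tour of $G$ is a relaxed tour. The next lemma goes in the other direction.

**LEMMA 6.1** (patching). *A relaxed tour $F$ can be converted in polynomial time into a closed walk through all vertices of $G$ of length at most $w(F)+2w(X)+O(\varepsilon W)$.*

*Proof.* Regard $F$ as a multiset in $G$. Each component of $(V,H)$ is a union of preimages of vertices of $G'$, so it contains an even number of vertices of odd degree in $F$. A maximal spanning forest of $H$ therefore has a subset whose odd vertices are exactly those of $F$. Add this subset once, the rest of the forest twice, and $X$ twice. The result $F_1$ has even degrees, connects the preimage of each vertex of $G'$, and has weight at most $w(F)+2w(H)+2w(X)$.

Join the components of $F_1$ by Kruskal's algorithm, and add the chosen edges twice. Let $c(r)$ be the number of components formed by $F_1$ together with all edges of length at most $r$. Exactly $c(r)-1$ chosen edges are longer than $r$.

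For $j\le L$, condition $(\mathrm C_j)$ gives $c(r)\le|U_j|\le|Z_j|$ whenever $r\ge\rho_{j-1}$. For $j=1$ this holds for all $r\ge0$, since no edge has length at most $\rho_0$. Condition $(\mathrm C_{L+1})$ gives $c(r)=1$ for $r\ge\rho_L$. By Lemma 5.6, the chosen edges have weight
$$\int_0^\infty(c(r)-1)\,dr\le\sum_{j=1}^L\rho_j|Z_j|=O(\varepsilon W).$$
The final multigraph is connected and has even degrees. Return an Euler tour of it. ∎

### 6.2. The dynamic program

We use the following consequence of weighted matching.

**FACT 6.2** ([EJ73]; see [Sch03, Chapter 29]). *Suppose we are given a multigraph with rational edge weights of arbitrary sign, and a parity for each vertex. A minimum-weight edge set with these degree parities, if one exists, can be found in polynomial time.*

**LEMMA 6.3.** *A minimum-weight relaxed tour can be found in time $(K^*)^{O(K^*)}\cdot\mathrm{poly}$.*

*Proof.* We may assume that $F$ uses no loops, and only one fixed shortest edge from each set of parallel edges.

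For a $j$-piece $Q$, let $E(Q)$ be the set of edges with an endpoint in $Q$. It is the disjoint union of the sets $E(Q')$ for the $(j-1)$-pieces $Q'\subseteq Q$, and of the *own edges* of $Q$, which have both ends in $U_{j-1}$. There are no 0-pieces.

Condition $(\mathrm C_j)$ splits into one condition for each $j$-piece $Q$, namely that the vertices of $Q$ can reach $U_j$. This condition depends only on which edges of $E(Q)$ longer than $\rho_{j-1}$ are used. All of these are own edges.

For $\kappa\in\{0,1\}$, let $\mathrm{opt}(Q,\kappa)$ be the least weight of a multiset in $E(Q)$ that

- has even degree at each vertex of $Q$,
- has degree of parity $\kappa$ at each neighbor of $Q$, and
- satisfies the conditions of $Q$ and of all lower pieces inside $Q$.

By Lemma 5.7 and the handshake lemma, no other parities can occur at the neighbors. If $Q$ has one neighbor, only $\kappa=0$ occurs. If it has two, both values are finite: double every edge, and for $\kappa=1$ add a path through $Q$ between the neighbors. The optimum is the sum of $\mathrm{opt}(Q,0)$ over the $(L+1)$-pieces. We compute the values in order of increasing level.

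*Connectivity.* In case (i) of Lemma 5.7, the condition of $Q$ holds for every $F$. To see this, suppose that some component of free edges lay inside $Q$. An edge of $T$ leaves its preimage. This edge is not free, and it has an endpoint outside $Z_j$. So it is active with length in $(\rho_{j-1},\rho_j]$, contrary to (i). In this case put $R=\emptyset$.

In case (ii), a multiset satisfies the condition of $Q$ exactly when it contains a forest $R$ of own edges longer than $\rho_{j-1}$ that satisfies the condition by itself. These forests lie on a fixed set of at most $K^*+2$ vertices, so there are $(K^*)^{O(K^*)}$ of them. We try them all.

*Parity.* Given $R$, build an auxiliary multigraph on $Q\cap U_{j-1}$ and the neighbors of $Q$. Each of its edges has an even cost and an odd cost.

- An own edge $e$ has odd cost $|e|$. Its even cost is $2|e|$ if $e\in R$, and 0 otherwise.
- A $(j-1)$-piece $Q'\subseteq Q$ with two neighbors becomes an edge between them, with even cost $\mathrm{opt}(Q',0)$ and odd cost $\mathrm{opt}(Q',1)$.
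- A $(j-1)$-piece $Q'\subseteq Q$ with one neighbor contributes the constant $\mathrm{opt}(Q',0)$.

These parts now interact only through the degree parities at the auxiliary vertices. So it remains to choose the set of odd edges, where each edge weighs its odd cost minus its even cost. Fact 6.2 does this exactly. The minimum over $R$ is $\mathrm{opt}(Q,\kappa)$, and the stored choices give the multiset itself. ∎

*Proof of Theorem* 5.1. Run Algorithm 1 at all levels, form $G'$, and apply Lemmas 6.3 and 6.1. The relaxed optimum is at most $\mathsf{OPT}(G)$, and $K^*\le aK$. ∎

### 6.3. The TSP algorithm

*Proof of Theorem* 1.4. By Theorem 1.5, build a $(1+\varepsilon/4)$-spanner $G\supseteq T$ with $W(G)=O(\varepsilon^{-3})w(T)$. Since $\mathsf{OPT}\le2w(T)$, we have $\mathsf{OPT}(G)\le\mathsf{OPT}+\varepsilon w(T)/2$. Distances in $G$ are at least those in $M$, so the clusters do not grow.

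Apply Theorem 5.1 with accuracy $\Theta(\varepsilon^4)$, small enough that its last error term is at most $\varepsilon w(T)/2$. This gives $a=2^{O(\varepsilon^{-8})}$. Shortcut the resulting walk to a tour. ∎

*Proof of Theorem* 1.2. Let $\varepsilon'=\varepsilon/7$, let $a$ be given by Theorem 1.4 for $\varepsilon'$, and put $\delta=\varepsilon'^2/(17a)$. Find the least $t$ that satisfies the hypothesis of Lemma 2.2 for $\varepsilon'$. It is $O(a\ln n/\varepsilon)$, because $K_t\le n$. Compute $X$ by that lemma, and apply Theorem 1.4 to the MST. The tour has length at most $\mathsf{OPT}+7\varepsilon'w(T)\le(1+\varepsilon)\mathsf{OPT}$.

Now suppose that some $t\ge1/\delta$ has $g(t)\le\delta t$. Then
$$\Bigl\lfloor\frac t{4a}\Bigr\rfloor\ln(1+\varepsilon')\ge\frac{\varepsilon't}{16a}>\frac{g(t)}{\varepsilon'}\ge\ln K_t.$$
So the search stops at or before this $t$, and the clusters have at most $\exp(g(t)/\varepsilon')$ edges. This gives the stated running time.

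If $\dim_T\le k$, take $t=\lceil(k/\delta)^2\rceil$. Then $g(t)\le k\sqrt t\le\delta t$, and also $g(t)\le k\ln t=O(\varepsilon^{-8}k\ln2k)$. ∎

*Proof of Theorem* 1.3. Suppose the infimum is 0. For every $\delta$, some $t$ has $\varphi(t)\le\delta t$, and $t\ge1/\delta$ because $\varphi\ge1$. This $t$ depends only on $\varphi$ and $\varepsilon$, so Theorem 1.2 gives an EPTAS.

Suppose instead that the infimum is $2c>0$. Averaging the two lower bounds on $\varphi$ gives $\varphi(t)\ge\ln(2t+3)+ct$, and Theorem 3.1 applies. ∎

## 7. Summary and conclusions

We measured the growth of a metric by counting tree edges of similar length around a random edge of its minimum spanning tree. Every subexponential bound on this growth gives an EPTAS for TSP, and no exponential bound gives a polynomial-time scheme unless P = NP. At scales where the tree has few edges the geometry is unrestricted, because there it affects mainly the parities of the degrees.

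Our running time is doubly exponential in $\mathrm{poly}(1/\varepsilon)$ even for bounded MST dimension, and we do not know whether a singly exponential bound is possible. It would also be interesting to find a condition on the spanning tree that covers metrics with stars, such as those of planar graphs, together with the metrics treated here.
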